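# Unique Games Beyond the √log n Barrier: A (log n)^{3/4−o(1)} Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MIN-UNIQGAME problem, each edge of a weighted $n$-vertex graph carries a permutation of $k$ labels, and we seek a labeling that violates the least weight. Gupta and Talwar gave an $O(\log n)$-approximation by rounding a linear program with cycle constraints. They asked whether a semidefinite program, perhaps with the same constraints, does better, and whether the $O(\sqrt{\log n})$ guarantee known for $k=2$ extends to all $k$.

We show that this relaxation cannot give such an extension. The SDP with all triangle inequalities and all cycle constraints has integrality gap at least $(\log n)^{3/4-o(1)}$, on instances with at most $2^{\sqrt{\log n}}$ labels. More generally, for every power of two $k\le 2^{\sqrt{\log n}}$ the gap is at least $\sqrt{\log n\log k}/(\log n)^{o(1)}$. In this range the rounding of Chlamtac, Makarychev and Makarychev is therefore optimal up to a factor $(\log n)^{o(1)}$. The bounds persist if we add every valid linear inequality on inner products that involves $(\log n)^{o(1)}$ vertices.

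## 1 Introduction

A unique game [10] consists of a graph $G=(V,E)$ on $n$ vertices, edge weights $w_{uv}\ge 0$, and a permutation $\pi_{uv}$ of $k$ labels for each edge. A labeling $f$ violates $(u,v)$ if $f(v)\ne\pi_{uv}(f(u))$. Its cost is the weight it violates, and OPT is the least possible cost.

Gupta and Talwar [6] approximated OPT within $O(\log n)$ for every $k$, and showed that their linear program can do no better. For $k=2$, an SDP with triangle inequalities achieves $O(\sqrt{\log n})$ [1]. The paper [6] ends by asking what the SDP achieves for general $k$, possibly with cycle constraints, and whether the bound for two labels extends. Chlamtac, Makarychev and Makarychev [5] then rounded the SDP with loss $O(\sqrt{\log n\log k})$.

Each factor in this bound has its own explanation. The first is the loss familiar from Sparsest Cut. The second already appears in the rounding of the basic SDP [4]. The question is whether one instance can force both losses.

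**Our Results.** We show that it can. Let $\mathrm{SDP}_t$ be the value of the relaxation in which the vectors of any $t$ vertices must agree with a distribution over their labelings (Section 2). The case $t=3$ implies the triangle inequalities and the cycle constraints of every length.

**Theorem 1.1.** *For every sufficiently large $n$ and every power of two $k\ge2$, there is a weighted unique game with $n$ vertices, $k$ labels and $\mathrm{OPT}>0$ such that, for all $t\ge 3$,*
$$\mathrm{OPT}\ \ge\ \frac{\sqrt{\log n\cdot\min\{\log k,\sqrt{\log n}\}}}{t^3\,(\log n)^{o(1)}}\cdot \mathrm{SDP}_t .$$
*The $o(1)$ term depends only on $n$. Every constraint is an equation $f(u)+f(v)=c_{uv}$ over $\mathbb F_2^{\log_2 k}$.*

For $\log k\approx\sqrt{\log n}$ and $t=(\log n)^{o(1)}$, the gap is $(\log n)^{3/4-o(1)}$. For any fixed $\delta>0$, it remains polynomially larger than $\sqrt{\log n}$ up to $t=(\log n)^{1/12-\delta}$.

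The earlier gaps that we know of are much smaller. For unique games, Khot and Vishnoi [12] obtained a power of $\log\log n$. Barak et al. [2] improved this to $\exp((\log\log n)^{\Omega(1)})$ using the short code. Those constructions extend to hierarchies, including some stronger than ours [2, 11, 16].

For Sparsest Cut, gaps of order $\sqrt{\log n}$ are known with general demands [13], and up to a power of $\log\log n$ with uniform demands [14]. A recent preprint [15] announces a proof of the Unique Games Conjecture. Its statement concerns fixed alphabets and constant gaps, and does not settle the question above.

**Our Techniques.** The proof has three steps.

First, we fold the cube $\mathbb F_2^m$ by a label group of size $k=2^r$. Every character of the label group is represented by a parity of only $\lambda$ coordinates, yet every folded labeling has total influence $\Omega(\lambda r)$. The point is to achieve this with $\lambda=r^{1+o(1)}$ and $m=r^{2+o(1)}$. We encode field elements by the modular reductions that Kedlaya and Umans [9] use to evaluate polynomials. We then show that Hamming weight in this encoding controls the rank of a Hankel matrix. The influence bound follows from hypercontractivity under limited independence, as in [2].

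Second, we replace the cube by a torus and discretize the torus in many different ways, called charts. In effect this lets the SDP pay $\sqrt\lambda$ for a parity of $\lambda$ coordinates, so the gap becomes $r\sqrt\lambda\approx\sqrt{m\log k}$. We adapt this step from the Sparsest Cut construction of [14]. The random charts, the smoothing argument, the small auxiliary features and the multiscale correction come from there. Here the charts are drawn from the code, and the correction must keep $k$ label vectors exactly orthogonal.

Third, we build local distributions by taking tensor powers and labeling clusters of nearby vertices together, as in [11, 16]. To make these distributions match the vectors exactly, we prove that the multiscale correction absorbs every small Lipschitz error.

## 2 Semidefinite Programming Relaxation

The relaxation, a form of the local hierarchy of [16], has a vector $u_l$ for each vertex $u$ and label $l$. It minimizes
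$$\sum_{(u,v)\in E}\frac{w_{uv}}2\sum_l\|u_l-v_{\pi_{uv}(l)}\|^2 .$$
The constraint is that every $T\subseteq V$ with $|T|\le t$ has a distribution over labelings $f$ of $T$ satisfying
$$\langle u_l,v_{l'}\rangle=\Pr[f(u)=l,\ f(v)=l']\qquad\text{for all }u,v\in T\text{ and all }l,l'. \tag{2.1}$$
An edge thus contributes its weight times its local probability of being violated.

Let $t\ge3$. By (2.1), the vectors at each vertex are orthogonal and sum to one common unit vector. All inner products are nonnegative. Squared distances among the vectors and the origin satisfy the triangle inequality.

The constraints of [6] follow, with $x(u,l)=\|u_l\|^2$ and $d(u,v,l)=\|u_l-v_{\pi_{uv}(l)}\|^2$. Triangles through the origin give $d(u,v,l)\ge|x(u,l)-x(v,\pi_{uv}(l))|$. If a cycle carries label $l$ at $u$ to a label $l'\neq l$, then its $d$-lengths sum to at least $\|u_l-u_{l'}\|^2\ge x(u,l)$.

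## 3 A Small Folded Cube

Let $r\ge1$ and $k=2^r$. Let $\mathbb F$ be the field with $k$ elements, and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ its trace. Put $\nu=\lceil\sqrt{\log_2 2r}\,\rceil$.

**Theorem 3.1.** *There are positive integers $\lambda_0,\beta\le r(2\nu)^{O(\nu)}$ with the following property. Let $\lambda$ be a positive multiple of $\lambda_0$, and let $m=\lambda\beta$. There are vectors $b(a)\in\mathbb F_2^m$ of Hamming weight $\lambda$, one for each $a\in\mathbb F$, a subspace $\Gamma\subseteq\mathbb F_2^m$, and a linear surjection $\gamma:\Gamma\to\mathbb F$, such that:*

*(i) $b(a)\cdot c=\mathrm{Tr}(a\gamma(c))$ for all $a\in\mathbb F$ and $c\in\Gamma$.*

*(ii) If $F:\mathbb F_2^m\to\mathbb F$ satisfies $F(z+c)=F(z)+\gamma(c)$ for all $z$ and all $c\in\Gamma$, then*
$$\sum_{j=1}^m\Pr_z[F(z)\ne F(z+e_j)]\ge\lambda r/200 .$$

### 3.1 Weight Controls Rank

Let $h=\lceil(2r)^{1/\nu}\rceil$ and $J=h^\nu$. Then $h\le2^\nu$ and $2r\le J\le2^{\nu+1}r$. For a $\nu$-tuple $y$ over any field, let $M(y)$ be the rank-one $J\times J$ matrix with entries $y^{\alpha+\alpha'}$, where $\alpha,\alpha'\in\{0,\dots,h-1\}^\nu$. We use the convention $0^0=1$.

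The next lemma moves such matrices to a smaller field. Its proof counts rank drops by root multiplicities, as is done for subspace designs in [7].

**Lemma 3.2.** *Let $q\ge4h\nu d$ be a power of two. There are maps $\mathrm{ev}_x:\mathbb F_{2^d}^\nu\to\mathbb F_q^\nu$, for $x\in\mathbb F_q$, such that every finite multiset $B$ satisfies*
$$\mathbb E_x\,\mathrm{rank}\sum_{y\in B}M(\mathrm{ev}_x\,y)\ \ge\ \frac12\,\mathrm{rank}\sum_{y\in B}M(y).$$

*Proof.* Write $\mathbb F_{2^d}=\mathbb F_2(\xi)$. Lift each coordinate of $y$ to the polynomial in $\mathbb F_2[X]$ of degree less than $d$ that takes this value at $\xi$. Call the lifted tuple $\tilde y$, and set $\mathrm{ev}_x\,y=\tilde y(x)$.

The matrix $\tilde M=\sum_{y\in B}M(\tilde y)$ has entries of degree at most $2h\nu d\le q/2$. Its rank $\rho$ over $\mathbb F_2(X)$ is at least the rank of $\tilde M(\xi)=\sum_{y\in B}M(y)$.

Take a nonzero $\rho\times\rho$ minor. It has degree at most $\rho q/2$. Suppose $\tilde M(x)$ has rank $\rho_x$. Then constant row operations make $\rho-\rho_x$ rows of the corresponding submatrix divisible by $X-x$, so the minor vanishes to at least this order at $x$. Hence $\sum_x(\rho-\rho_x)\le\rho q/2$. ∎

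Let $q_1$ be the least power of two that is at least $4h\nu r$. Let $q_2$ be the least that is at least $4h\nu\log_2q_1$. Set $\lambda_0=q_1q_2$ and $\beta=q_2^\nu$. Since $\log q_1=O(\nu^2)$, we have $q_2=O(h\nu^3)$. Both numbers are therefore at most $r(2\nu)^{O(\nu)}$.

Send $a\in\mathbb F$ to the tuple $(a,a^h,\dots,a^{h^{\nu-1}})$. The matrix $M$ of this tuple is $(a^{i+j})_{0\le i,j<J}$. Applying Lemma 3.2 twice gives $\lambda_0$ maps from $\mathbb F$ to $\mathbb F_{q_2}^\nu$. Repeat each of them $\lambda/\lambda_0$ times. The vector $b(a)$ has one block of length $\beta$ for each map, and this block is the indicator of the image of $a$.

Let $W$ be the span of the vectors $b(a)$. For $b=\sum_{a\in B}b(a)$, define
$$p_i(b)=\sum_{a\in B}a^i\quad(0\le i\le 2J-2),\qquad H(b)=(p_{i+j}(b))_{0\le i,j<J}.$$
Equal images cancel in characteristic two. So in each block, the sum of the matrices $M$ over the images of $B$ has rank at most the weight of that block of $b$. Therefore
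$$|b|\ \ge\ \frac\lambda4\,\mathrm{rank}\,H(b). \tag{3.1}$$
In particular, $b=0$ forces $H(b)=0$. Hence the $p_i$ are well-defined $\mathbb F_2$-linear maps on $W$.

The next lemma is the classical error-locator argument for BCH codes. A related rank test is used in [8].

**Lemma 3.3.** *If $\mathrm{rank}\,H(b)\le R<J$, there is a set $Z$ of at most $R$ elements of the algebraic closure $\bar{\mathbb F}$ such that $p_i(b)=\sum_{\zeta\in Z}\zeta^i$ for $0\le i<J$.*

*Proof.* On $\bar{\mathbb F}[Y]$ define $\mathcal L(P)=\sum_{a\in B}P(a)$, so that $\mathcal L(P^2)=\mathcal L(P)^2$. A dependence among the first $R+1$ columns of $H(b)$ gives a nonzero polynomial $\Lambda$ of degree at most $R$ with $\mathcal L(Y^i\Lambda)=0$ for $i<J$. Thus $\mathcal L(P)=\mathcal L(P\bmod\Lambda)$ whenever $\deg P<J+\deg\Lambda$.

The induced functional on $\bar{\mathbb F}[Y]/(\Lambda)$ therefore commutes with squaring, and so it vanishes on nilpotent elements. It must have the form $\sum_\zeta c_\zeta P(\zeta)$, where $\zeta$ runs over the distinct roots of $\Lambda$. Taking $P$ equal to $1$ at one root and $0$ at the others gives $c_\zeta^2=c_\zeta$. Let $Z=\{\zeta:c_\zeta=1\}$. ∎

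### 3.2 The Influence Bound

*Proof of Theorem 3.1.* Let $\Gamma$ consist of those $c$ for which $a\mapsto b(a)\cdot c$ is $\mathbb F_2$-linear, and define $\gamma$ by (i). Its kernel is $W^\perp$. Choose an $\mathbb F_2$-linear map $\iota:\mathbb F^J\to\mathbb F_2^m$ such that
$$b\cdot\iota(\mathbf c)=\mathrm{Tr}\sum_{i=0}^{J-1}c_i\,p_i(b)\qquad\text{for all }b\in W.$$
If only $c_1$ is nonzero, then $\iota(\mathbf c)\in\Gamma$ and $\gamma(\iota(\mathbf c))=c_1$. So $\gamma$ is onto.

Let $F$ be as in (ii), and let $I$ be the indicator of $F=0$. It is invariant under $W^\perp$, so its Fourier transform is supported on $W$. Put $R=\lfloor r/4\rfloor$. Let $I'$ be the part of the Fourier expansion of $I$ on the vectors $b$ with $\mathrm{rank}\,H(b)\le R$.

Fix $z$, and consider both functions at $z+\iota(\mathbf c)$ for uniform $\mathbf c$. Varying $c_1$ shows that $I$ has mean $1/k$. By Lemma 3.3, $I'$ is a linear combination of characters
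$$\chi_Z(\mathbf c)=(-1)^{\mathrm{Tr}\sum_i c_i\sum_{\zeta\in Z}\zeta^i},\qquad |Z|\le R,$$
where the power sums of each $Z$ lie in $\mathbb F$.

By the Vandermonde determinant, the first $J$ power sums of a nonempty set of size at most $4R\le J$ cannot all vanish. So a product of two or four of these characters has mean $1$ if the symmetric difference of their sets is empty, and mean $0$ otherwise. Thus $I'$ has the same second and fourth moments as a multilinear polynomial of degree at most $R$ in independent signs.

Bonami's inequality [3] states that $\|P\|_4\le3^{R/2}\|P\|_2$ for such polynomials. We apply it together with Hölder's inequality for each $z$, and then average over $z$:
$$\|I'\|_2^2=\langle I,I'\rangle\le k^{-3/4}\,3^{R/2}\,\|I'\|_2 .$$
Hence $k\|I'\|_2^2\le3^Rk^{-1/2}\le(3/4)^{r/4}<0.94$.

Since $\|I\|_2^2=1/k$, Fourier weight at least $0.06/k$ lies on vectors of rank greater than $r/4$. By (3.1), these have Hamming weight at least $\lambda r/16$. The level sets of $F$ are translates of one another, so
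$$\sum_j\Pr[F(z)\ne F(z+e_j)]=2k\sum_b|b|\,\hat I(b)^2\ge\frac{0.12\,\lambda r}{16}\ge\frac{\lambda r}{200}.\qquad∎$$

## 4 The Gap Instance

Take the objects of Theorem 3.1, with $m$ larger than a suitable absolute constant. All implied constants below are absolute. Set
$$\eta=m^{-4},\qquad S=2m,\qquad N=m^4,\qquad Q=2m^{44}.$$
We work on the torus $\mathbb T=(\mathbb R/\mathbb Z)^m$, on which $c\in\Gamma$ acts as translation by $c/2$. For $x\in\mathbb R/\mathbb Z$, we write $|x|$ for its distance from $0$.

### 4.1 Charts

Let $\mathrm{sq}$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Its autocorrelation is $\phi_0(x)=1-4|x|$.

Let $\psi(x)\in L^2(\mathbb R/\mathbb Z)$ be the function $\mathrm{sq}(x+\cdot)$, convolved with the uniform distribution on $[-\eta/2,\eta/2]$. Then $\|\psi(x)\|\le1$, the map $\psi$ is $(2/\eta)$-Lipschitz, and $\psi(x+\frac12)=-\psi(x)$. Moreover $\langle\psi(x),\psi(x')\rangle=\phi(x-x')$, where $\phi$ is $\phi_0$ convolved twice with the same distribution. It satisfies
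$$|\phi-\phi_0|\le4\eta,\qquad|\phi'|\le4,\qquad|\phi''|\le8/\eta .$$

Draw $g\in\{0,\pm1\}^m$ by choosing $a\in\mathbb F$ uniformly and giving the $\lambda$ ones of $b(a)$ independent random signs. Given vectors $g_{s,i}$ for $s\in[S]$ and $i\in[N]$, define for $v\in\mathbb T$
$$\Phi_0(v)=\mathbb E_g\,\phi_0(\langle g,v\rangle),\qquad\Phi(v)=\mathbb E_g\,\phi(\langle g,v\rangle),\qquad\Phi_s(v)=\frac1N\sum_i\phi(\langle g_{s,i},v\rangle).$$
Let $\Xi=\sqrt{2\lambda\ln(32N)}$.

**Lemma 4.1.** *The vectors $g_{s,i}$ can be chosen from the support of $g$ so that:*

*(a) every partial derivative of every $\Phi-\Phi_s$ is at most $1/m$ in absolute value;*

*(b) for every $\xi\in\{\pm1\}^m$, at least half of the indices $s$ satisfy $\max_i|\langle g_{s,i},\xi\rangle|\le\Xi$.*

*Proof.* Sample the vectors independently. At a fixed point, Hoeffding's inequality shows that a partial derivative in (a) exceeds $1/(2m)$ in absolute value with probability $e^{-\Omega(m^2)}$. These derivatives are $O(m/\eta)$-Lipschitz in the maximum norm. So a union bound over a net of $e^{O(m\log m)}$ points gives (a) with probability $1-o(1)$.

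For fixed $\xi$, an index $s$ fails the bound in (b) with probability at most $2Ne^{-\Xi^2/(2\lambda)}=1/16$. At least half of the indices fail with probability at most $2^S16^{-S/2}=4^{-m}$. There are only $2^m$ choices of $\xi$. ∎

The *directions* of chart $s$ are $e_1,\dots,e_m$ and $g_{s,1},\dots,g_{s,N}$. Each direction $g$ defines *walls* $\langle g,\theta\rangle\in\frac1Q\mathbb Z$, whose total area in $\mathbb T$ is $Q\|g\|_2$. The walls of a chart cut $\mathbb T$ into convex *cells*.

We write a cell as $X=(s,y,x)$. Here $y_j$ and $x_i$ are the values of $\theta_j$ and $\langle g_{s,i},\theta\rangle$ inside the cell, rounded down to multiples of $1/Q$. Note that
$$|x_i-\langle g_{s,i},y\rangle|\le2m/Q. \tag{4.1}$$
For cells in the same chart, put
$$d(X,X')=\frac1m\sum_j|y_j-y'_j|+\frac1N\sum_i|x_i-x_i'| .$$

Each of the $Q^m$ grid cubes meets $O(Nm)$ walls of a chart, and $H$ hyperplanes cut $\mathbb R^m$ into at most $(H+1)^m$ regions. So there are $e^{O(m\log m)}$ cells in all.

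### 4.2 The Game

Since $Q$ is even, $\Gamma$ acts freely on the cells of each chart. We write the action as $X+c$. The vertices of the game are the orbits, and the label set is $\mathbb F$.

Fix a cell $X_u$ in each orbit $u$. We say that $X_u+c$ *represents* the pair $(u,\gamma(c))$. A labeling $f$ gives the value $f(u)+l$ to each cell that represents $(u,l)$. In chart $s$ this defines, almost everywhere, a function $F_s:\mathbb T\to\mathbb F$ with
$$F_s(\theta+c/2)=F_s(\theta)+\gamma(c)\qquad(c\in\Gamma). \tag{4.2}$$

Each edge asks two cells to have equal values. If the cells represent $(u,l)$ and $(v,l')$, this is the equation $f(u)+f(v)=l+l'$. There are two kinds of edges.

- **Facet edges** join two cells of one chart that share a facet. If the facet is normal to the direction $g$, the weight is its area divided by $S\|g\|_2$.
- **Overlap edges** join a cell $X$ of chart $1$ to a cell $X'$ of another chart that overlaps it. The weight is $m^3\,\mathrm{vol}(X\cap X')$.

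Repeated equations have their weights added. The overlap edges have total weight at most $2m^4$. Each coordinate $y_j$ or $x_i$ jumps by $1/Q$ exactly across the walls of its own direction, so
$$\sum_{\text{facet edges}}w_{XX'}\,d(X,X')=2. \tag{4.3}$$

### 4.3 Every Labeling Is Expensive

**Lemma 4.2.** $\mathrm{OPT}=\Omega\big(r\sqrt{\lambda/\log m}\big)$.

*Proof.* Fix a labeling. Let $P_s$ be the sum of $\text{area}/\|g\|_2$ over the facets of chart $s$ across which $F_s$ changes. Let $\Delta_s=\Pr_\theta[F_s(\theta)\ne F_1(\theta)]$. Then
$$\mathrm{cost}=\frac1S\sum_sP_s+m^3\sum_s\Delta_s .$$

Let $I_{s,l}$ be the indicator of $F_s=l$. By the divergence theorem, its distributional gradient is $\pm g\,d\alpha_{s,l}$. Here $\alpha_{s,l}$ is the measure $\text{area}/\|g\|_2$ on its boundary facets, and $g$ is the direction normal to the facet. We have $\sum_l\alpha_{s,l}(\mathbb T)=2P_s$.

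Put $\sigma=1/(m^2S)$. Let a bar denote convolution with the uniform density on $[0,\sigma]^m$, and define
$$\mathcal G=\sum_l\sum_j\int_{\mathbb T}|\partial_j\bar I_{1,l}| .$$

We first bound $\mathcal G$ from below. By (4.2), Theorem 3.1(ii) applies to $z\mapsto F_1(\theta+z/2)$ for almost every $\theta$. Averaging over $\theta$ gives
$$\sum_{j,l}\|I_{1,l}-I_{1,l}(\cdot+e_j/2)\|_{L^1}\ge\lambda r/100 .$$
Every direction $g$ and every $v\in[0,\sigma]^m$ satisfy $|\langle g,v\rangle|\le m\sigma$. The formula for the gradient therefore gives $\sum_l\|I_{1,l}-\bar I_{1,l}\|_{L^1}\le2m\sigma P_1$. Replace $I$ by $\bar I$ in the last display and integrate along each coordinate. We obtain
$$\lambda r/100\le\mathcal G/2+4m^2\sigma P_1=\mathcal G/2+4P_1/S. \tag{4.4}$$

For the upper bound, fix $l$ and $\theta$, and let $\xi$ be a sign vector of $\nabla\bar I_{1,l}(\theta)$. For each chart $s$ supplied by Lemma 4.1(b), we have at $\theta$
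$$\|\nabla\bar I_{1,l}\|_1=\langle\xi,\nabla\bar I_{1,l}\rangle\le\Xi\,\bar\alpha_{s,l}+\|\nabla(\bar I_{1,l}-\bar I_{s,l})\|_1 .$$
This also uses $|\langle e_j,\xi\rangle|\le\Xi$. The right side is nonnegative for every $s$. So the left side is at most $2/S$ times the sum of the right side over all charts.

Now integrate over $\theta$ and sum over $l$. Every integrable $\varphi$ satisfies $\|\partial_j\bar\varphi\|_{L^1}\le(2/\sigma)\|\varphi\|_{L^1}$, and hence
$$\mathcal G\le\frac2S\sum_s\Big(2\Xi P_s+\frac{4m}\sigma\Delta_s\Big)=\frac{4\Xi}S\sum_sP_s+8m^3\sum_s\Delta_s .$$
Together with (4.4), this gives $\lambda r/100\le(2\Xi+4)\,\mathrm{cost}$. ∎

## 5 The SDP Solution

In this section we prove the following bound for the same instance.

**Lemma 5.1.** *For $3\le t\le m$, we have $\mathrm{SDP}_t=O(t^3\log^3m)$.*

For cells $X,X'$ we abbreviate $\Phi_0(y-y')$ to $\Phi_0(X,X')$. This is the inner product of the sign functions
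$$\chi_X(g,\omega)=\mathrm{sq}(\langle g,y\rangle+\omega),$$
where $\omega$ is uniform in $\mathbb R/\mathbb Z$. By Theorem 3.1(i), $\Phi_0(X,X+c)=\mathbb E_a(-1)^{\mathrm{Tr}(a\gamma(c))}$. So these functions give $k$ orthonormal vectors at each vertex. However, they change too quickly across the coordinate walls. Our first task is to correct this.

### 5.1 Orthogonal Vectors That Move Slowly

**Lemma 5.2.** *There are an absolute constant $C$ and a positive semidefinite kernel $\kappa$ on the cells with the following properties.*

*(a) For $c\in\Gamma$, we have $\kappa(X+c,X'+c)=\kappa(X,X')$. Also $\kappa(X,X+c)$ is $1$ if $\gamma(c)=0$, and $0$ otherwise.*

*(b) $|\kappa(X,X')-\Phi_0(X,X')^2|\le C\eta$.*

*(c) If $X,X'$ lie in one chart, then $|\kappa(X,Z)-\kappa(X',Z)|\le C\,d(X,X')$ for every cell $Z$.*

*Proof.* For $X=(s,y,x)$, define vectors $A(X)$ and $B(X)$ with one $L^2$ block for each $(s',i)\in[S]\times[N]$:
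$$B(X)_{s',i}=\frac{\psi(\langle g_{s',i},y\rangle)}{\sqrt N},\qquad A(X)_{s',i}=\mathbf 1[s'=s]\,\frac{\psi(x_i)-\psi(\langle g_{s,i},y\rangle)}{\sqrt N}.$$
We have $\|B\|\le m^9$, and (4.1) gives $\|A\|\le m^9/Q$. Within a chart, both maps are $m^9$-Lipschitz with respect to $d$.

Let $\zeta(X,X')$ be the Gram kernel of the vectors $Q^{-1/4}B(X)+Q^{1/4}A(X)$. Then $|\zeta|\le4m^{18}Q^{-1/2}\le4\eta$. Writing $\Phi$ for $\Phi(y-y')$, put
$$\kappa^\circ=\Phi\cdot(\Phi+2\zeta)=(\Phi+\zeta)^2-\zeta^2 .$$
By the first expression and the Schur product theorem, $\kappa^\circ$ is positive semidefinite. It differs from $\Phi_0^2$ by $O(\eta)$.

Now fix $X'$, and let $X$ vary in chart $s$. Expanding $\zeta$ gives $\langle A(X),B(X')\rangle$ and three other terms. Each of those three is Lipschitz in $X$ with constant at most $m^{18}Q^{-1/2}\le\eta$. For the remaining term, the definitions give
$$\Phi(y-y')+\langle A(X),B(X')\rangle=(\Phi-\Phi_s)(y-y')+\frac1N\sum_i\phi(x_i-\langle g_{s,i},y'\rangle).$$
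By Lemma 4.1(a), the right side is $4$-Lipschitz. So $\Phi+\zeta$ is bounded and $O(1)$-Lipschitz.

Since $\Phi$ is $4m$-Lipschitz, $\zeta$ is $O(m)$-Lipschitz, and so $\zeta^2$ is $O(m\eta)$-Lipschitz. Hence $\kappa^\circ$ is $O(1)$-Lipschitz in each variable. In particular, its diagonal is $O(1)$-Lipschitz and equals $1\pm O(\eta)$. The normalized kernel
$$\kappa(X,X')=\kappa^\circ(X,X')\big/\sqrt{\kappa^\circ(X,X)\,\kappa^\circ(X',X')}$$
therefore satisfies (b) and (c).

Translation by $c$ multiplies block $(s',i)$ of both $A$ and $B$ by $(-1)^{\langle g_{s',i},c\rangle}$. This gives the invariance in (a). If $\gamma(c)=0$, all these signs are $1$ and $\Phi(c/2)=\Phi(0)$, so $\kappa(X,X+c)=1$. Otherwise $\Phi(c/2)=0$, and so $\kappa(X,X+c)=0$. ∎

By (a), we may regard $\kappa$ as a kernel on the pairs $(u,l)$, with orthonormal vectors at each vertex.

### 5.2 Absorbing Small Errors

An *$\ell_1$ metric* is a nonnegative combination of cut metrics; we allow distance zero. Finite Euclidean metrics are $\ell_1$ metrics, and so is the distance on finitely many points of a circle. So is the indicator $\delta_{\mathcal Q}$ of being separated by a partition $\mathcal Q$.

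A *partition kernel* is the probability that two points share a part of some random partition. Partition kernels are positive semidefinite. They are closed under products, by taking independent common refinements. If $D$ is an $\ell_1$ metric, then $e^{-D}$ is a partition kernel: apply each cut of coefficient $a$ independently with probability $1-e^{-a}$.

We need an $\ell_1$ metric on the vertices that agrees locally with $d$. Fix a basis $\mathcal B$ of $\Gamma^\perp$, viewed as a set of $0/1$ vectors. For vertices $u,v$ in one chart, choose cells $X\in u$ and $X'\in v$, and set
$$d^*(u,v)=\frac1m\sum_j|2(y_j-y_j')|+\frac1N\sum_i|2(x_i-x_i')|+\frac1{m^2}\sum_{b\in\mathcal B}|\langle b,y-y'\rangle| .$$
This does not depend on the choice of cells. It is an $\ell_1$ metric on each chart, and $d^*(u,v)\le3d(X,X')$. Between different charts, put $d^*=\infty$.

**Lemma 5.3.** *If $d^*(u,v)\le\eta$, then for each $X\in u$ there is $X'\in v$ with $d(X,X')\le d^*(u,v)$. Consequently, distinct vertices satisfy $d^*\ge1/(QN)$.*

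*Proof.* Start with any $X'\in v$. The first sum shows that $y-y'=c/2+z$ for some $c\in\mathbb F_2^m$ and some $z$ with $\|z\|_1\le m\eta$. The third sum then gives $|\langle b,c/2\rangle|\le m^2\eta+m\eta<1/2$ for all $b\in\mathcal B$. Hence $c\in\Gamma$.

Replace $X'$ by $X'+c$. By (4.1), all the differences $|y_j-y_j'|$ and $|x_i-x_i'|$ are now below $1/4$. So the first two sums add up to $2d(X,X')$. ∎

Let $\rho_j=2^{-j}\eta$ for $0\le j\le j_*$, where $j_*=O(\log m)$ is the first index with $\rho_{j_*}<1/(QN)$. For a parameter $\Lambda>0$, put $L=24\Lambda t^2$ and
$$D(u,v)=L\sum_{j=0}^{j_*}\rho_j\big(1-t^{-3d^*(u,v)/\rho_j}\big).$$
Each function $t^{-3d^*/\rho_j}$ is the kernel of a random partition $\mathcal Q_j$ of $V$. So $D=L\sum_j\rho_j\,\mathbb E\,\delta_{\mathcal Q_j}$ is an $\ell_1$ metric on $V$. It satisfies
$$D\le2L\eta,\qquad D\le O(L\log^2m)\,d^*. \tag{5.1}$$

**Lemma 5.4.** *Let $U\subseteq V$ with $|U|\le t$. Let $\mathcal E$ be a symmetric function on $U\times U$ that vanishes on the diagonal. Suppose that $|\mathcal E|\le4\Lambda t\eta$, and that*
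$$|\mathcal E(u,v)-\mathcal E(u',v)|\le\Lambda\,d^*(u,u')\qquad\text{whenever }d^*(u,u')\le\eta .$$
*Then $D+\mathcal E$ is an $\ell_1$ metric on $U$.*

*Proof.* We use the following fact. If all pairwise distances among at most $t$ points lie within $1/(3t)$ of $1$, they form an $\ell_1$ metric. To see this, write the squared distances as $1+a_{ij}$, with $|a_{ij}|\le1/t$ and $a_{ii}=0$. The matrix $\frac12(\mathrm{Id}-a)$ is diagonally dominant. It is therefore a Gram matrix, and its vectors have the required Euclidean distances.

Join two points of $U$ when $d^*\le\rho_j$, and call the connected components *$j$-clusters*. Choose one representative in each, and let $u^j$ be the representative of the cluster of $u$. Note that $u^{j_*}=u$. Define
$$\mathcal E_0(u,v)=\mathcal E(u^0,v^0),\qquad\mathcal E_j(u,v)=\mathcal E(u^j,v^j)-\mathcal E(u^{j-1},v^{j-1})\quad(j\ge1).$$
These functions sum to $\mathcal E$. Each $\mathcal E_j$ depends only on the $j$-clusters of its arguments, and vanishes within a cluster.

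For $j\ge1$, the points $u^j$ and $u^{j-1}$ are joined by fewer than $t$ steps of length at most $2\rho_j\le\eta$. So $|\mathcal E_j|\le4\Lambda t\rho_j$. For $j=0$ the same bound holds by hypothesis.

Let $\Omega_j$ be the event that $\mathcal Q_j$ separates all pairs of $U$ that lie in different $j$-clusters. Each such pair stays together with probability at most $t^{-3}$, so $\Pr[\Omega_j]\ge1/2$. On $U$ we have
$$D+\mathcal E=L\sum_j\rho_j\,\mathbb E\Big[\delta_{\mathcal Q_j}+\frac{\mathbf 1_{\Omega_j}\,\mathcal E_j}{L\rho_j\Pr[\Omega_j]}\Big].$$
On $\Omega_j$, the second term in the bracket depends only on the parts of $\mathcal Q_j$ and vanishes within a part. Its absolute value is at most $8\Lambda t/L=1/(3t)$. By the fact above, the bracket is always an $\ell_1$ metric. ∎

### 5.3 The Vectors and Their Local Distributions

Let $p=O(t\log m)$ be the least even integer with $t^2e^{-(p-2)/(20t)}\le1/(QN)$. Take $\Lambda=2Cp+2$, where $C$ is the constant of Lemma 5.2. Then $L=O(t^3\log m)$. Define
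$$K((u,l),(v,l'))=\kappa((u,l),(v,l'))^p\,e^{-D(u,v)} .$$
This kernel is nonnegative and positive semidefinite. By Lemma 5.2(a), it depends on the labels only through $l+l'$. We write it as $K_{uv}(l+l')$, and we write $\kappa_{uv}(l+l')$ in the same way.

Let $Z_{u,l}$ be Gram vectors for $K$, and let $Z_0$ be a unit vector orthogonal to all of them. Our solution is
$$u_l=\frac1kZ_0+\frac1{\sqrt k}\Big(Z_{u,l}-\frac1k\sum_{l'}Z_{u,l'}\Big).$$
Expanding the inner product gives
$$\langle u_l,v_{l'}\rangle=\frac1kK_{uv}(l+l')+\frac1{k^2}\Big(1-\sum_aK_{uv}(a)\Big). \tag{5.2}$$

**Lemma 5.5.** *These vectors satisfy (2.1) for every $T\subseteq V$ with $|T|\le t$.*

*Proof.* We realize (5.2) as follows. For each pair $u\ne v$ and each $a$, the pair will be tied by the equation $f(u)+f(v)=a$ with probability $K_{uv}(a)$. With the remaining probability its labels will be independent. Every individual label will be uniform.

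*Step 1: aligning nearby vertices.* Link $u,v\in T$ if some cells $X\in u$ and $X'\in v$ satisfy $|\Phi_0(X,X')|\ge1-1/(10t)$. Take a spanning tree of each connected component $U$ of this graph.

Walk outward from the root. Using $\Gamma$-invariance, choose a cell $X_u$ and a sign for each $u\in U$, so that the signed functions $\pm\chi_{X_u}$ disagree with probability at most $1/(20t)$ across each tree edge. Shift the names of the labels at each vertex so that $X_u$ represents $(u,0)$.

The signed functions define a random cut of $U$, which is nontrivial with probability at most $1/20$. So $|\Phi_0(X_u,X_v)|$ equals one minus twice the probability that $u$ and $v$ are separated. In particular it is at least $0.9$, and Lemma 5.2(b) gives $\kappa_{uv}(0)\ge1/2$. Doubling the probability of each nontrivial cut shows that $|\Phi_0(X_u,X_v)|$ is a partition kernel on $U$.

*Step 2: the other correlations are small.* For $u\ne v$, call $(\{u,v\},a)$ *stray* if $a\ne0$, or if $u$ and $v$ lie in different components. In both cases, the corresponding value of $\Phi_0^2$ is at most $1-1/(10t)$. For different components, this follows from the definition of a link. Within a component, Bessel's inequality bounds it by $1-0.9^2$.

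By Lemma 5.2(b), every stray pair has $|\kappa_{uv}(a)|\le1-1/(20t)$. Bessel's inequality also gives $\sum_a\kappa_{uv}(a)^2\le1$. Therefore
$$\epsilon:=\sum_{\text{stray}}K_{uv}(a)\le t^2e^{-(p-2)/(20t)}\le1/(QN).$$

*Step 3: an exact partition of each component.* Fix a component $U$. Let $u^0$ be the representative of the $0$-cluster of $u$ in $U$, as in Lemma 5.4. Define
$$\mathcal E(u,v)=p\ln\frac{\Phi_0(X_{u^0},X_{v^0})^2}{\kappa_{uv}(0)}+\mathbf 1[u\ne v]\ln(1-\epsilon).$$
This function is symmetric and vanishes on the diagonal. We check the other two hypotheses of Lemma 5.4.

Suppose that $u\ne u'$ and $d^*(u,u')\le\eta$. Then $u$ and $u'$ have the same representative. Lemma 5.3 gives a cell $X'\in u'$ with $d(X_u,X')\le d^*(u,u')$. By Lemma 5.2(c), $\kappa(X_u,X')\ge1-C\eta$. This is too large for a stray pair, so $X'$ represents $(u',0)$. Applying Lemma 5.2(c) again gives
$$|\kappa_{uv}(0)-\kappa_{u'v}(0)|\le C\,d^*(u,u').$$
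Also $|\ln(1-\epsilon)|\le2/(QN)\le2d^*(u,u')$. The logarithm is $2$-Lipschitz on $[\frac12,1]$, so the Lipschitz hypothesis holds with our $\Lambda$.

By Lemma 5.2(b), $|\mathcal E(u^0,v^0)|\le\Lambda\eta$. Each point reaches its representative in fewer than $t$ steps of length at most $\eta$. So $|\mathcal E|\le4\Lambda t\eta$ everywhere.

Hence $D+\mathcal E$ is an $\ell_1$ metric on $U$. Together with Step 1, this shows that
$$\Phi_0(X_{u^0},X_{v^0})^{2p}\,e^{-D(u,v)-\mathcal E(u,v)}$$
is a partition kernel on $U$. For $u\ne v$, it equals $K_{uv}(0)/(1-\epsilon)$.

*Step 4: sampling.* For each stray $(\{u,v\},a)$, with probability $K_{uv}(a)$, output a uniform labeling of $T$ conditioned on $f(u)+f(v)=a$. With the remaining probability $1-\epsilon$, partition every component as in Step 3, and give all vertices of each part one independent uniform label. Every pair is then tied with the required probabilities, and is independent otherwise. For $u=v$, (5.2) holds because $K_{uu}(a)=\mathbf 1[a=0]$. ∎

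*Proof of Lemma 5.1.* The local distribution violates an edge between cells $X\in u$ and $X'\in v$ with probability at most
$$1-K(X,X')\le p\,(1-\kappa(X,X'))+D(u,v).$$

For a facet edge, Lemma 5.2(c) and (5.1) bound this by $O(L\log^2m)\,d(X,X')$. By (4.3), the facet edges contribute $O(L\log^2m)$ in total.

The two cells of an overlap edge have $y=y'$. So Lemma 5.2(b) and (5.1) bound its violation probability by $O(L\eta)$. These edges have total weight at most $2/\eta$, so they contribute $O(L)$. Since $L=O(t^3\log m)$, the lemma follows. ∎

### 5.4 The Integrality Gap

*Proof of Theorem 1.1.* Let $m_0=\lfloor c\log n/\log\log n\rfloor$. Here $c>0$ is small enough that every instance of Section 4 with $m\le m_0$ has at most $n$ vertices. There is a number $\Upsilon=(\log n)^{o(1)}$ such that Theorem 3.1 gives $\lambda_0,\beta\le r\Upsilon$ for all $r\le\log n$. For the given alphabet size $k$, set
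$$r=\min\{\log_2k,\ \lfloor\sqrt{m_0}/\Upsilon\rfloor\}.$$

Then $\lambda_0\beta\le m_0$. Let $\lambda$ be the largest multiple of $\lambda_0$ with $m=\lambda\beta\le m_0$. We have $m\ge m_0/2$, and so $\lambda\ge m_0/(2r\Upsilon)$. For $3\le t\le m$, Lemmas 4.2 and 5.1 give a gap of
$$\Omega\Big(\frac{r\sqrt\lambda}{t^3\log^{7/2}m}\Big)\ \ge\ \frac{\sqrt{r\log n}}{t^3(\log n)^{o(1)}} .$$
By the choice of $r$, this is the claimed bound. For $t>m$, the claim already follows from $\mathrm{SDP}_t\le\mathrm{OPT}$.

Finally, add isolated vertices until there are $n$ of them, and embed $\mathbb F_2^r$ in $\mathbb F_2^{\log_2k}$. Projecting labels shows that OPT does not decrease. Giving the new labels zero vectors, and the new vertices fixed labels, shows that $\mathrm{SDP}_t$ does not increase. ∎

## 6 Conclusions and Future Directions

Triangle inequalities and cycle constraints do not bring the integrality gap for unique games down to $O(\sqrt{\log n})$. For powers of two $k\le2^{\sqrt{\log n}}$, Theorem 1.1 and [5] determine the gap to be $\sqrt{\log n\log k}$, up to a factor $(\log n)^{o(1)}$.

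This is a lower bound for relaxations, and it does not exclude an $O(\sqrt{\log n})$-approximation by other means. Our local distributions are only shown to agree on pairs of vertices. It remains to decide whether a gap of $(\log n)^{1/2+\Omega(1)}$ survives a constant number of sum-of-squares rounds, and whether there is a hardness result of the same order.
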